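# The Price of Correlation in Buying Accuracy: A Sharp Threshold for the Variance Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A data analyst buys unbiased estimates from $n$ strategic providers, choosing each provider's noise variance from a menu $v_1<\dots<v_m$. She wants a convex combination of the estimates to meet a variance target at minimum cost. For uncorrelated estimates, Cummings, Ligett, Roth, Wu and Ziani gave a truthful mechanism whose expected cost is at most the optimum and which misses the target by a factor tending to 1 as $n$ grows.

We determine how far this guarantee extends when the providers' data have a known covariance matrix. Let $\rho=v_m/v_1$ and $K(r)=(1+r)^2/4r$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, for every menu and every $1\le\gamma\le\rho$, the infimum of the variance factors achievable in polynomial time at $\gamma$ times the optimal cost is exactly $K(\rho/\gamma)$. The lower bound holds even if costs are public and all pairwise correlations have magnitude at most $n^{-1+\delta}$, for any fixed $\delta>0$. The matching algorithm is truthful in expectation if $\gamma=1$ or if the menu has two levels. If negative weights are allowed, we determine the threshold within a constant factor.

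## 1 Introduction

We study an analyst who assembles an unbiased estimate of a population statistic from estimates sold by strategic providers. In the model of Cummings, Ligett, Roth, Wu and Ziani [5], each provider reports a cost for each variance level on a menu. The analyst picks the levels and takes a convex combination of what she buys. For a fixed menu, their truthful mechanism has expected cost at most the optimum and exceeds the target variance by a factor $1+O(1/n)$.

That theorem assumes that the estimates are uncorrelated. The noise that providers add is naturally independent, but their underlying data often are not. For example:

- The providers may be individuals who perturb their records for privacy, and the statistic may be the mean over those same individuals. Their deviations from the mean sum to zero, so they are slightly correlated.

- The providers may be organizations that publish noisy summaries of overlapping populations, or whose instruments share a calibration error.

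We ask whether the vanishing violation of [5] can be extended to such data, and if not, what it costs to restore it.

### 1.1 Our Results and Techniques

The answer depends only on the spread $\rho=v_m/v_1$ of the menu, through the *Kantorovich constant*
$$K(r)=\frac{(1+r)^2}{4r}.$$

**Theorem 1** (Informal). *Fix a menu and a cost factor $\gamma\in[1,\rho]$. Suppose that the covariance of the data is public and that the analyst uses convex weights.*

1. *For every $\varepsilon>0$, a polynomial-time algorithm has expected cost at most $\gamma$ times the optimum and variance at most $(1+\varepsilon)K(\rho/\gamma)$ times the target. It is truthful in expectation if $\gamma=1$ or $m=2$.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm with this cost guarantee, truthful or not, achieves a constant variance factor below $K(\rho/\gamma)$.*

At optimal cost, then, the factor $1+O(1/n)$ must be replaced by $K(\rho)$, however large the market. A menu of Laplace noise with privacy parameters from $0.1$ to $1$ has $\rho=100$ and $K(\rho)>25$. At the other end of the curve, making the violation arbitrarily small costs a factor of exactly $\rho$.

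Very weak correlations suffice. In our hard instances every estimate has bounded variance, and all pairwise correlations have magnitude at most $n^{-1+\delta}$. Some of them are negative. The exponent is sharp, since for correlations $o(1/n)$ the argument of [5] still gives a vanishing violation (Remark 2).

We follow [5] in using convex weights, but negative weights cannot remove the obstacle. With them, the threshold lies between $(K(\rho)+3)/4\gamma$ and $K(\rho/\gamma)$, and these bounds differ by a factor of at most 16. We do not determine that threshold exactly. We also leave open whether the curve can be attained truthfully when $\gamma>1$ and $m\ge3$.

The algorithm solves a relaxation that credits each provider with her expected *precision* (inverse variance). It then keeps the weights fixed while it samples the levels, so it is charged her expected *variance*. The loss from this mismatch is at most $K$.

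Keeping the weights fixed looks wasteful, because the optimum may put far more weight on the accurate providers. Our lower bound shows that it cannot be improved in the worst case. We choose a covariance that forces the weights to lie near a subspace encoding a Label Cover instance. A satisfying labeling yields exact inverse-variance weights in this subspace. If there is no good labeling, the entries of any low-variance weight vector are distributed approximately as a mixture of Gaussians centered at $1/n$. Such a mixture is nearly nonnegative only if it is nearly constant. The analyst is therefore left with almost uniform weights, whichever levels she buys.

### 1.2 Related Work

The closest work is [5], whose model is the case $\Sigma=0$ below. Its tightness example concerns the rounding of its own linear program, whereas our bound applies to all efficient algorithms. Other work on purchasing data includes privacy auctions [9], optimal surveys [16, 4] and payments for estimation effort [3]. We know of no earlier approximation threshold for the problem of [5] with correlated data.

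Choosing correlated measurements is also studied without incentives. Liu et al. [15] give convex relaxations and a greedy method for sensor selection under correlated noise. Gondauri [11] proves NP-completeness of an exact sparse minimum-variance problem with one common factor. Our relaxation is of the perspective type [7]. Approximating conic constraints by linear ones is a standard idea [1], as is the dependent rounding [8] in Section 4.3. The constant $K$ comes from Kantorovich's inequality [13], and Tukey [17] used it to bound the loss from misweighting a mean.

Our reduction starts from Khot's Smooth Label Cover [14]. Encoding it as a subspace, and decoding vectors with large coordinates, is the method of Guruswami, Raghavendra, Saket and Wu [12] and of Briët, Regev and Saket [2], who also combine it with the central limit theorem. Lemma 5 is their argument, repeated for completeness. What we add is the realization of the subspace by weak correlations, the use of nonnegativity to eliminate the Gaussian term, and the matching cost–variance curve. For truthfulness at $\gamma=1$ we use the maximal-in-distributional-range (MIDR) framework [6], as [5] does.

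## 2 Preliminaries and Model

There are $n$ providers and a menu $0<v_1<\dots<v_m$, with $m\ge2$ and $\rho=v_m/v_1$. At level $j$, provider $i$ incurs a private cost $c_{ij}\ge0$ and delivers the estimate
$$\mu_i=\mu+\xi_i+e_i .$$
The vector $\xi$ of data errors has mean zero and a public covariance matrix $\Sigma$. The noise $e_i$ has mean zero and variance $v_j$, and is independent of everything else. All inputs and the parameters $\gamma,\varepsilon$ are rational.

Write $\Delta_k$ for the probability simplex in $\mathbb R^k$. An assignment $\sigma\in[m]^n$ has cost $c(\sigma)=\sum_i c_{i\sigma_i}$. With weights $w\in\Delta_n$, the estimator $\sum_iw_i\mu_i$ is unbiased and has variance
$$V(\sigma,w)=w^{\top}\Sigma w+\sum_i w_i^2v_{\sigma_i}.$$
Given a target $\alpha$, let
$$\mathrm{OPT}=\min\{c(\sigma): V(\sigma,w)\le\alpha\text{ for some }w\in\Delta_n\}.$$
We consider only feasible instances. In the *signed* variant, $w$ may be any real vector whose entries sum to 1.

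An algorithm chooses $(\sigma,w)$, possibly at random, without seeing the data. Its estimator therefore has variance $\mathbb E\,V(\sigma,w)$.

**Definition 1.** *An algorithm is a $(\gamma,\beta)$-approximation if $\mathbb E\,c(\sigma)\le\gamma\,\mathrm{OPT}$ and $\mathbb E\,V(\sigma,w)\le\beta\alpha$ on every instance.*

No algorithm has $\beta<1$, as the instance $\Sigma=0$, $\alpha=v_1/n$ shows. Running times of randomized algorithms are in expectation, which permits exact sampling with rational probabilities.

### 2.1 Incentives

A mechanism is an algorithm together with payments, both computed from the reported costs. A provider's utility is her payment minus her true cost. As in [5], providers can misreport costs but cannot falsify their estimates.

**Definition 2.** *A mechanism is truthful in expectation if, whatever the others report, each provider maximizes her expected utility by reporting her true costs.*

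## 3 Relaxing the Program

For a lottery $x_i\in\Delta_m$, let $q(x_i)=\sum_jx_{ij}/v_j$ be its expected precision. Define
$$F(x,w)=w^\top\Sigma w+\sum_i\frac{w_i^2}{q(x_i)} .$$
When $x$ is integral, $F$ equals $V$. Truthfulness requires exact optimization, so we replace the convex constraint $F\le\alpha$ by linear constraints.

**Lemma 1.** *For $\varepsilon\in(0,1]$ there is a polytope $S_\alpha$ of pairs $(x,w)$, independent of the costs, such that*
$$\{F\le\alpha\}\subseteq S_\alpha\subseteq\{F\le(1+\varepsilon)\alpha\}.$$
*It is the projection of a linear system computable in time polynomial in the input size and $1/\varepsilon$. The same holds in the signed variant.*

*Proof.* If $F\le\alpha$ then $w_i^2\le\alpha/v_1$, so we may restrict to $|w_i|\le1+\alpha/v_1$. Symmetric Gaussian elimination on $\Sigma$ gives
$$F=\sum_k a_k\,s_k^2/d_k$$
with at most $2n$ terms. Here $a_k>0$ is rational, $s_k$ is a rational linear form in $w$, and $d_k$ is either $1$ or some $q(x_i)$. Choose $B$ of polynomial bit length that bounds every $|s_k/d_k|$ and every $a_kd_k$ on the domain.

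Put $\eta=\varepsilon/2$. Let $\Lambda\ge0$ be the least integer for which $\tau=B(1-\eta)^\Lambda$ satisfies $2nB\tau^2\le\eta\alpha$. It is polynomially bounded. Set
$$G=\{0\}\cup\{\pm B(1-\eta)^l:0\le l\le\Lambda\},\qquad \widetilde F=\sum_ka_k\max_{b\in G}\,(2bs_k-b^2d_k).$$
We have $s^2/d-(2bs-b^2d)=d(s/d-b)^2$. Moreover, each $r\in[-B,B]$ has some $b\in G$ with $(r-b)^2\le\eta^2r^2+\tau^2$. Hence
$$(1-\eta^2)F-\eta\alpha\le\widetilde F\le F.$$
Let $S_\alpha=\{\widetilde F\le\alpha\}$, which is described linearly by adding one variable for each maximum. On this set, $F\le\alpha/(1-\eta)\le(1+\varepsilon)\alpha$. □

## 4 A Mechanism via Linear Programming

For $x\in\Delta_m$, define $x^\gamma\in\Delta_m$ by
$$\sum_{k\le j}x^\gamma_k=\min\Big\{1,\ \gamma\sum_{k\le j}x_k\Big\}\qquad\text{for all }j.$$
This is $x$ conditioned on its most accurate $1/\gamma$ fraction. In particular, $x^\gamma\le\gamma x$ coordinatewise and $x^1=x$.

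> **Algorithm 1: Buying Correlated Estimates**
>
> **Input:** reported costs, the menu, $\Sigma$, $\alpha$, $\gamma$, $\varepsilon$.
>
> 1. Find $(x,w)\in S_\alpha$ minimizing $\sum_{i,j}c_{ij}x_{ij}$.
> 2. For each $i$, draw $\sigma_i$ from $y_i=x_i^\gamma$ and buy the estimate $\mu_i$ at that level.
>
> **Output:** $\sum_iw_i\mu_i$.

**Theorem 2.** *For $\gamma\in[1,\rho]$ and $\varepsilon\in(0,1]$, Algorithm 1 is a $(\gamma,(1+\varepsilon)K(\rho/\gamma))$-approximation and runs in time polynomial in the input size and $1/\varepsilon$. If $\gamma=1$ or $m=2$, polynomial-time payments make it truthful in expectation. The same holds in the signed variant.*

The polytope $S_\alpha$ contains an optimal integral solution, so the linear program has value at most OPT. Since $y_i\le\gamma x_i$ and costs are nonnegative, the cost bound follows. The next two subsections prove the remaining claims.

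### 4.1 Variance Violation

The following lemma is Kantorovich's inequality when $\gamma=1$.

**Lemma 2.** *For $x\in\Delta_m$ and $\gamma\in[1,\rho]$, we have $q(x)\sum_jx_j^\gamma v_j\le K(\rho/\gamma)$.*

*Proof.* Let $y=x^\gamma$ and $A=\sum_jy_jv_j$, and let $t$ be the largest variance in the support of $y$. For $v\in[v_1,t]$, the inequality $(v-v_1)(t-v)\ge0$ gives $1/v\le(v_1+t-v)/(v_1t)$. The remaining mass $x-y/\gamma$ lies on variances at least $t$. Therefore
$$q(x)\le\frac1\gamma\cdot\frac{v_1+t-A}{v_1t}+\Big(1-\frac1\gamma\Big)\frac1t=\frac1t\Big(1+\frac{t-A}{\gamma v_1}\Big).$$
Put $z=A/t\le1$ and $r=\rho/\gamma$. Since $t/(\gamma v_1)\le r$,
$$A\,q(x)\le z\big(1+r(1-z)\big)\le\frac{(1+r)^2}{4r}.\qquad\square$$

Since $K\ge1$, Lemmas 1 and 2 give
$$\mathbb E\,V(\sigma,w)=w^\top\Sigma w+\sum_{i,j}w_i^2y_{ij}v_j\le K(\rho/\gamma)F(x,w)\le(1+\varepsilon)K(\rho/\gamma)\,\alpha. \tag{1}$$

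### 4.2 Truthfulness

**Lemma 3.** *If $\gamma=1$ or $m=2$, there are polynomial-time payments under which Algorithm 1 is truthful in expectation.*

*Proof.* Let $C_{-i}(x)=\sum_{i'\ne i}\sum_jc_{i'j}x_{i'j}$, and let $b_i$ be any amount independent of $i$'s report.

For $\gamma=1$ the rule is MIDR, and we pay $b_i-C_{-i}(x)$. Provider $i$'s expected utility is then $b_i$ minus the objective of step 1, evaluated at her true costs. A true report minimizes that objective over the fixed set $S_\alpha$.

For $m=2$, let $I$ be the interval of values of $x_{i1}$ on $S_\alpha$, and let $I'=I\cap[0,1/\gamma]$. If $I'$ is empty, provider $i$ always receives level 1, and we pay $b_i$. Otherwise, define the convex function
$$A_i(z)=\min\{C_{-i}(x):(x,w)\in S_\alpha,\ x_{i1}=z\},\qquad z\in I.$$
Set $z^\circ=\min\{x_{i1},1/\gamma\}$, which lies in $I'$, and pay $b_i-\gamma A_i(z^\circ)$. Because $y_{i1}=\gamma z^\circ$, her expected utility is
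$$b_i-c_{i2}-\gamma\big[(c_{i1}-c_{i2})z^\circ+A_i(z^\circ)\big].$$
Under a true report, $x_{i1}$ minimizes the convex function $z\mapsto(c_{i1}-c_{i2})z+A_i(z)$ over $I$. Hence $z^\circ$ minimizes it over $I'$, and no report does better. □

This proves Theorem 2.

**Remark 1.** At $\gamma=1$, the entrance reward of [5] carries over when no provider is indispensable. Take $b_i=R+\min\{C_{-i}(x):(x,w)\in S_\alpha,\ w_i=0\}$. When $w_i=0$, the function $\widetilde F$ does not depend on $x_i$, so provider $i$ can be given her cheapest level. Her expected utility is thus at least $R-\min_jc_{ij}$.

### 4.3 A Guarantee for Every Outcome

The variance bound of [5] holds for every outcome of the lottery. We can obtain this too, with a larger running time.

**Proposition 1.** *For fixed $\rho$ and $\varepsilon$, a polynomial-time algorithm has expected cost at most $\gamma\,\mathrm{OPT}$ and always satisfies $V(\sigma,w)\le(1+2\varepsilon)K(\rho/\gamma)\alpha$. For $\gamma=1$ it is truthful in expectation.*

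*Proof.* Choose a rational $\tau>0$ with $\varepsilon\alpha/(4v_m)\le\tau^2\le\varepsilon\alpha/v_m$. In a feasible solution, at most $4\rho/\varepsilon$ providers have $|w_i|>\tau$. For each set $J$ of at most that size and each choice of levels on $J$, restrict $S_\alpha$ by fixing those levels and requiring $|w_i|\le\tau$ outside $J$. In step 1, optimize over the union of these polytopes. The union contains an optimal solution and is independent of the costs, so the cost bound and the payments for $\gamma=1$ are unchanged.

In step 2, round $y$ as follows. While two providers have nonintegral lotteries, choose two positive coordinates of each. Some nonzero direction that shifts mass within these two pairs preserves $\sum_{i,j}w_i^2y_{ij}v_j$. Move forward or backward along it until a coordinate vanishes, with probabilities that preserve the expectation of $y$.

After at most $nm$ moves, at most one provider is nonintegral, and she lies outside $J$. Sampling her level adds at most $\tau^2v_m\le\varepsilon\alpha$ to the bound (1). □

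## 5 Tightness of the Variance Bound

**Theorem 3.** *Fix a menu, $\gamma\in[1,\rho)$, $\delta\in(0,1)$ and $0<\beta<K(\rho/\gamma)$. There is a constant $M$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm using convex weights is a $(\gamma,\beta)$-approximation. This holds even on instances where*

- *every provider has cost $0$ for level $m$ and cost $1$ for every other level;*
- *$\alpha\in[v_1/n,v_m/n]$ and the eigenvalues of $\Sigma$ are at most $M$;*
- *under every assignment, any two estimates have correlation of magnitude at most $n^{-1+\delta}$.*

*For deterministic algorithms, $\mathrm P\ne\mathrm{NP}$ suffices.*

**Theorem 4.** *The conclusion of Theorem 3 also holds for algorithms using signed weights, provided $0<\beta<(K(\rho)+3)/4\gamma$. Here OPT may be defined with either convex or signed weights.*

Since $K(\rho)\ge\rho/4$ and $K(\rho/\gamma)\le\rho/\gamma$, Theorem 4 is within a factor 16 of Theorem 2. At $\gamma=1$, it says that negative weights can remove at most three quarters of the excess $K(\rho)-1$.

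Both theorems follow from one reduction, which uses two published results.

A *Label Cover* instance consists of a regular graph $(U,E)$ and a map $\pi_{e,u}:[N]\to[N']$ for each edge $e$ and each endpoint $u$ of $e$. A labeling $\ell:U\to[N]$ satisfies $e=\{u,u'\}$ if $\pi_{e,u}(\ell(u))=\pi_{e,u'}(\ell(u'))$.

**Proposition 2** ([12]; see [2, Theorem 2.1]). *For every $\zeta>0$ there is an integer $D$, and then for every $\kappa>0$ there are integers $N,N'$, for which it is NP-hard to distinguish the following cases:*

- *YES: some labeling satisfies all edges.*
- *NO: every labeling satisfies less than a $\zeta$ fraction of the edges.*

*This holds for instances in which every preimage $\pi_{e,u}^{-1}(b)$ has size at most $D$, and $\Pr_{e\ni u}[\pi_{e,u}(a)=\pi_{e,u}(a')]\le\kappa$ for every $u$ and all $a\ne a'$.*

Throughout, $g$ denotes a standard Gaussian.

**Proposition 3** (Mean central limit theorem [10]). *Let $X_1,\dots,X_N$ be independent, with mean zero and total variance $t^2>0$. For every $H$-Lipschitz function $\phi$,*
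$$\Big|\mathbb E\,\phi\Big(\sum_aX_a\Big)-\mathbb E\,\phi(tg)\Big|\le\frac H{t^2}\sum_a\mathbb E|X_a|^3.$$
*In particular, if $|X_a|\le\tau$ for all $a$, the difference is at most $H\tau$.*

### 5.1 The Instance

Fix a rational $\nu=\nu_1/\nu_2\in(0,1)$. Define $\chi(s)=\mathbf 1[s\le\nu_1]-\nu$ for $s\in[\nu_2]$. Under the uniform distribution, $\chi$ has mean zero and variance $\nu(1-\nu)$, and $|\chi|\le1$.

Given a Label Cover instance, call a family $\theta=(\theta_u)_{u\in U}$ of vectors in $\mathbb R^N$ *consistent* if
$$\sum_{a\in\pi_{e,u}^{-1}(b)}\theta_u(a)=\sum_{a\in\pi_{e,u'}^{-1}(b)}\theta_{u'}(a)\qquad\text{for all }e=\{u,u'\}\text{ and }b\in[N']. \tag{2}$$

Let $n_0=|U|\nu_2^N$ and $k=(2n_0)^{\lceil1/\delta\rceil}$. The providers are the $n=n_0k$ triples $(u,z,l)\in U\times[\nu_2]^N\times[k]$. Let $L\subseteq\mathbb R^n$ be the subspace of vectors of the form
$$f(u,z,l)=s+\sum_a\theta_u(a)\chi(z_a),\qquad s\in\mathbb R,\ \ \theta\text{ consistent}.$$
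Let $P$ be the orthogonal projection onto $L$. For an integer $M$ chosen later, set
$$\Sigma=M(I-P),\qquad \bar q=\frac\nu{v_1}+\frac{1-\nu}{v_m},\qquad\alpha=\frac1{n\bar q}.$$
The costs are those in Theorem 3. The instance is rational and can be computed in polynomial time. Clearly $\alpha\in[v_1/n,v_m/n]$. The instance is always feasible: constant vectors lie in $L$, so uniform weights at level 1 have variance $v_1/n$.

To bound the correlations, note that each $f\in L$ is independent of $l$, so $f_i^2\le\|f\|_2^2/k$. For the $i$th column $f$ of $P$ we have $f_i=\|f\|_2^2=P_{ii}$. Thus $P_{ii}\le1/k$, and $|P_{ii'}|\le\sqrt{P_{ii}P_{i'i'}}\le1/k$. As $n^\delta\ge2n_0$, each correlation has magnitude at most
$$\frac{M/k}{M(1-1/k)}\le\frac2k=\frac{2n_0}n\le n^{-1+\delta}.$$

**Lemma 4.** *In the YES case, $\mathrm{OPT}\le\nu n$.*

*Proof.* Let $\ell$ satisfy all edges. Give provider $(u,z,l)$ level 1 if $z_{\ell(u)}\le\nu_1$, and level $m$ otherwise. This costs $\nu n$. The weights $w_i=1/(n\bar q\,v_{\sigma_i})$ are positive and sum to 1, and
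$$nw_{(u,z,l)}=1+\frac{1/v_1-1/v_m}{\bar q}\,\chi(z_{\ell(u)}).$$
The indicator vectors of the labels $\ell(u)$ form a consistent family, so $w\in L$ and $\Sigma w=0$. Hence $V(\sigma,w)=\sum_iw_i^2v_{\sigma_i}=1/(n\bar q)=\alpha$. □

### 5.2 Weights in the NO Case

**Lemma 5** (after [12, 2]). *For all $A>0$ and $\tau\in(0,1)$ there are $\zeta,\kappa>0$ such that, in the NO case, every consistent $\theta$ with $\mathbb E_u\|\theta_u\|_2^2\le A$ satisfies $\Pr_u[\|\theta_u\|_\infty>\tau]\le\tau$.*

*Proof.* We may assume $A\ge1$. Put $Q=128A/\tau^3$ and $\zeta=\tau/(2Q^2)$. Let $D$ be given by Proposition 2, and put $\kappa=\tau/(8D^4Q^2)$.

Call $u$ *tame* if $\|\theta_u\|_2^2\le8A/\tau$. All but a $\tau/8$ fraction of the vertices are tame. Define
$$S_u=\{a:|\theta_u(a)|\ge\tau/4\},\qquad T_u=\{a:|\theta_u(a)|\ge\tau/(4D)\}.$$
For tame $u$ we have $|S_u|\le Q$ and $|T_u|\le D^2Q$.

Choose a random edge $e$ with its endpoints $u,u'$ in random order. By regularity, each endpoint is uniform. The probability that $u$ is tame but $\pi_{e,u}$ is not injective on $T_u$ is at most $\kappa D^4Q^2=\tau/8$, and likewise for $u'$.

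Suppose the conclusion fails. Then with probability greater than $\tau-4\cdot\tau/8=\tau/2$, both endpoints are tame, both maps are injective on the respective sets $T_u,T_{u'}$, and some $a$ has $|\theta_u(a)|>\tau$.

On this event let $b=\pi_{e,u}(a)$. The other preimages of $b$ lie outside $T_u$, so the left side of (2) has magnitude greater than $3\tau/4$. On the right side, at most one index lies in $T_{u'}$, and the others contribute at most $\tau/4$ in magnitude. So some $a'$ with $\pi_{e,u'}(a')=b$ has $|\theta_{u'}(a')|>\tau/2$. In particular, $a\in S_u$ and $a'\in S_{u'}$.

Now label each vertex $u$ independently by a uniform element of $S_u$, or arbitrarily if $S_u$ is empty. The expected fraction of satisfied edges exceeds $\tau/(2Q^2)=\zeta$, a contradiction. □

For a function $\phi\ge0$, write
$$\Gamma(\phi)=\inf_{t\ge0}\mathbb E\,\phi(1+tg).$$

**Lemma 6.** *Let $\phi\ge0$ be bounded and Lipschitz, and let $B,\eta>0$. There are constants $\zeta,\kappa,M$ such that the following holds in the NO case. For every assignment $\sigma$ and every real $w$ with $\sum_iw_i=1$ and $nV(\sigma,w)\le B$,*
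$$\mathbb E_i\,\phi(nw_i)\ge\Gamma(\phi)-\eta .$$

*Proof.* Let $H$ bound both $\phi$ and its Lipschitz constant. Put $h=nw$ and $f=Ph$. Then
$$nV(\sigma,w)=M\,\mathbb E_i(h_i-f_i)^2+\mathbb E_i\,v_{\sigma_i}h_i^2. \tag{3}$$
It follows that $\mathbb E_i|h_i-f_i|\le\sqrt{B/M}$ and $\mathbb E_if_i^2\le\mathbb E_ih_i^2\le B/v_1$.

Constant vectors lie in $L$, so $\mathbb E_if_i=\mathbb E_ih_i=1$. Thus $f(u,z,l)=1+\sum_a\theta_u(a)\chi(z_a)$ for a consistent $\theta$, and
$$\mathbb E_u\|\theta_u\|_2^2\le A:=\frac B{v_1\nu(1-\nu)}.$$
Apply Lemma 5 with this $A$ and a parameter $\tau$. For all but a $\tau$ fraction of the vertices, $\|\theta_u\|_\infty\le\tau$. For each such vertex, Proposition 3 gives $\mathbb E_z\,\phi(f(u,z,l))\ge\Gamma(\phi)-H\tau$; the case $\theta_u=0$ is immediate. Therefore
$$\mathbb E_i\,\phi(h_i)\ge\Gamma(\phi)-2H\tau-H\sqrt{B/M}.$$
Choose $\tau$ small and $M$ large. □

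### 5.3 From Weights to Variance

We now put a price $\lambda=v_m-v_1$ on each unit of cost, and define
$$\psi(s)=\min\{v_ms^2,\ v_1s^2+\lambda\}.$$

**Lemma 7.** *Let $\phi\ge0$ be bounded and Lipschitz with $\phi\le\psi$ on $[0,\infty)$, and suppose that*
$$0<\beta<\bar q\,\big(\Gamma(\phi)-\lambda\gamma\nu\big). \tag{4}$$
*Then the conclusion of Theorem 3 holds for $(\gamma,\beta)$. If $\phi\le\psi$ on all of $\mathbb R$, it also holds for algorithms using signed weights.*

*Proof.* By (4), there is a rational $Z_0$ with $\beta/\bar q+\lambda\gamma\nu<Z_0<\Gamma(\phi)$. Build the instance with the constants of Lemma 6 for $B=Z_0$ and $\eta=\Gamma(\phi)-Z_0$. Run the supposed algorithm, and compute from its output the nonnegative number
$$Z=nV(\sigma,w)+\lambda\,c(\sigma)/n.$$

In the NO case, $Z\ge Z_0$ always. This is clear if $nV>Z_0$. Otherwise, (3) and Lemma 6 give
$$Z\ge\mathbb E_i\big[v_{\sigma_i}h_i^2+\lambda c_{i\sigma_i}\big]\ge\mathbb E_i\,\psi(h_i)\ge\mathbb E_i\,\phi(h_i)\ge Z_0.$$

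In the YES case, Lemma 4 gives $\mathbb EZ\le\beta/\bar q+\lambda\gamma\nu$. By Markov's inequality, $Z<Z_0$ with probability at least a positive constant. This remains true if we stop the algorithm after a large constant multiple of its expected time bound. Repeating the test gives $\mathrm{NP}=\mathrm{RP}$. A deterministic algorithm gives $\mathrm P=\mathrm{NP}$. □

*Proof of Theorem 3.* For $t_0>0$, let $H=v_m/\Pr[g\le-2/t_0]$ and define
$$\phi(s)=\begin{cases}v_m\min\{s^2,1\},&s\ge0,\\ H\min\{-s,1\},&s<0.\end{cases}$$
By the choice of $\lambda$, we have $\phi\le\psi$ on $[0,\infty)$.

If $t\le t_0$, the bound $\phi(s)\ge v_m(1-2|s-1|)$ gives $\mathbb E\,\phi(1+tg)\ge v_m(1-2t_0)$. If $t\ge t_0$, then $\mathbb E\,\phi(1+tg)\ge H\Pr[1+tg\le-1]\ge v_m$. So $\Gamma(\phi)\ge v_m(1-2t_0)$.

Put $r=\rho/\gamma>1$ and $\nu=\frac{r-1}{2(\rho-1)}\in(0,\tfrac12]$. Then
$$\bar q\,(v_m-\lambda\gamma\nu)=\big(1+\nu(\rho-1)\big)\Big(1-\frac{\nu(\rho-1)}r\Big)=\frac{r+1}2\cdot\frac{r+1}{2r}=K(r).$$
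Since $\beta<K(r)$, condition (4) holds for small enough $t_0$. □

*Proof of Theorem 4.* Let $\bar v=(v_1+v_m)/2$ and $d=(v_m-v_1)/(v_m+v_1)$. Then
$$K(\rho)=\frac{\bar v^2}{v_1v_m}=\frac1{1-d^2},\qquad\psi(s)=\frac\lambda2+\bar v\,\big(s^2-d\,|s^2-1|\big).$$
Put $X=t|g|$. Averaging over the sign of $g$ gives $\mathbb E|(1+tg)^2-1|=\mathbb E\max\{X^2,2X\}$. As $d<1$,
$$\mathbb E\,\psi(1+tg)-\frac\lambda2=\bar v\Big(1-\mathbb E\big[d\max\{X^2,2X\}-X^2\big]\Big)\ge\bar v\Big(1-\mathbb E\,(2dX-X^2)_+\Big).$$

For $t>0$, the variable $X$ has a nonincreasing density, so it is a mixture of uniform distributions on intervals $[0,b]$. The mean of $(2dx-x^2)_+$ on $[0,b]$ equals $db-b^2/3$ for $b\le2d$, and decreases thereafter. It is therefore at most $3d^2/4$. The case $t=0$ is immediate, so
$$\Gamma(\psi)\ge\lambda/2+\bar v\,(1-3d^2/4).$$

Take $\nu=1/(2\gamma)$. Then $\lambda\gamma\nu=\lambda/2$ and $\bar q\ge\nu(1/v_1+1/v_m)=\bar v/(\gamma v_1v_m)$. Hence
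$$\bar q\,\big(\Gamma(\psi)-\lambda\gamma\nu\big)\ge\frac{K(\rho)}\gamma\Big(1-\frac{3d^2}4\Big)=\frac{K(\rho)+3}{4\gamma}>\beta.$$

It remains to replace $\psi$ by the bounded Lipschitz function $\phi_C=\min\{\psi,C\}$. Choose $t_1$ such that $\Pr[\psi(1+tg)\ge2v_m]\ge1/2$ for all $t\ge t_1$. For those $t$ and for $C\ge2v_m$,
$$\mathbb E\,\phi_C(1+tg)\ge v_m=\psi(1)\ge\Gamma(\psi).$$
On $[0,t_1]$, Dini's theorem shows that $\mathbb E\,\phi_C(1+tg)$ converges uniformly to $\mathbb E\,\psi(1+tg)$ as $C\to\infty$. Thus $\Gamma(\phi_C)\to\Gamma(\psi)$, and (4) holds for large $C$. □

**Remark 2.** The correlation bound in Theorem 3 cannot be lowered to $o(1/n)$. Suppose that, under every assignment, all correlations have magnitude at most $\varepsilon/n$. By Cauchy–Schwarz, $V(\sigma,w)$ is within a factor $1\pm\varepsilon$ of $\sum_iw_i^2(\Sigma_{ii}+v_{\sigma_i})$. Every feasible assignment therefore satisfies the linear constraint
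$$\sum_{i,j}\frac{x_{ij}}{\Sigma_{ii}+v_j}\ge\frac{1-\varepsilon}\alpha .$$
Following [5], minimize the expected cost subject to this constraint. This rule is MIDR and costs at most OPT. An optimal extreme point has at most one nonintegral provider, and sampling her level loses at most $1/v_1$ in precision. For $\alpha\le v_m/n$ and $\varepsilon+\rho/n<1$, inverse-variance weights then give
$$V\le\frac{1+\varepsilon}{1-\varepsilon-\rho/n}\,\alpha .$$
So at optimal cost, the best variance factor jumps from 1 to $K(\rho)$ between correlations of order $o(1/n)$ and $n^{-1+\delta}$.
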